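\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\conv}{\overline{\operatorname{conv}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large\textbf{Second-order behavior of convex hulls\\[2pt] of bounded Gaussian processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.8cm}

\noindent\textbf{Abstract:} {\small
Let $W_n$ be the closed convex hull of $n$ independent paths of a nonzero bounded centered Gaussian process with values in a separable Banach space. Let $W$ be the closed convex hull of its concentration ellipsoids, and let $c_n=\sqrt{2\ln n}$. Without any continuity assumption, we prove that the Hausdorff distance $D_n$ between $W_n$ and $c_nW$ converges a.s.\ to an explicit oscillation constant $\omega$. The difference $D_n-ED_n$ is $O(1/c_n)$ in probability and $O(\ln\ln n/c_n)$ a.s., and we find the best general constant in the latter bound.

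In finite dimension the whole set $W_n$ is a.s.\ within $O(\ln\ln n/c_n)$ of its expectation, and this order is exact for every process. For finite-dimensional processes with $\omega>0$, the possible limit laws of $c_n(D_n-ED_n)$ are exactly the centered images of the Gumbel law under increasing convex maps with slope bounded away from $0$ and $\infty$. We also construct a continuous process for which no deterministic multiple of $D_n$ has a nonzero limit in law.}

\medskip
\noindent\emph{Key-words:} Gaussian process, convex hull, limit shape, oscillation, Gumbel law.

\section{Introduction}

Consider independent copies $X_1,X_2,\ldots$ of a centered Gaussian process $X=\{X(t),\,t\in T\}$ with bounded paths in a separable Banach space $\BB$, and put
$$
W_n=\conv\{X_i(t):\ i\le n,\ t\in T\},\qquad c_n=\sqrt{2\ln n}.
$$
Hulls of this kind are used to model the territory of a group of animals \cite{MCR}. For $\BB=\RR^d$, Davydov \cite{D} proved that $W_n/c_n$ converges a.s., in the Hausdorff distance $\rho$, to the closed convex hull $W$ of the concentration ellipsoids of the vectors $X(t)$. In terms of
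$$
D_n=\rho(W_n,\,c_nW),
$$
his theorem gives $D_n=o(c_n)$ for bounded processes, and $D_n=o(1)$ for continuous processes on a compact set. The second statement rests on Goodman's theorem \cite{G} and holds in any $\BB$. He asked whether the first one extends to infinite dimension, and whether a suitable multiple of $D_n$ converges in law.

Later papers relaxed the assumptions of independence and identical distribution \cite{DD,DP1,DP2,D2}. They deal with Gaussian elements of a separable Banach space, as do the clustering rates of \cite{GK} and the laws of large numbers of \cite{KZ}. A process which is only bounded need not be such an element for the uniform norm. To our knowledge, the estimate $o(c_n)$ has not been improved for these processes.

Our main result (Theorem 1) shows that for every bounded process and every $\BB$, with probability 1,
\begin{equation}\label{intro}
\rho\Big(\frac{W_n}{c_n},\,W\Big)=\frac{ED_n}{c_n}+O\Big(\frac{\ln\ln n}{\ln n}\Big),
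\qquad ED_n\to\omega<\infty .
\end{equation}
The constant $\omega$ measures the oscillation of $X$ at the points where its variance in some direction is maximal. This answers the first question. It also shows that the rate of \cite{D} for continuous processes holds if and only if $\omega=0$.

In finite dimension, Theorem 2 approximates the whole set $W_n/c_n$ by a deterministic one with the error in (\ref{intro}). For hulls of points with a log-concave density, approximations of this type are due to Fresen \cite{F} and Fresen and Vitale \cite{FV}. Theorem 3 describes the limit laws of $c_n(D_n-ED_n)$ under a lower bound on $ED_n$, which holds whenever $\omega>0$. Theorem 4 shows that the answer to the second question is negative in general.

For a single real supremum, second-order tail estimates go back to Talagrand \cite{T}; see also \cite[Section 12]{L}. The deterministic character of Gaussian oscillations was discovered by It\^o and Nisio \cite{IN}. Lemma 1 below adapts these ideas to all directions at once. For the use of Ehrhard's inequality \cite{E} to describe the laws of suprema, see \cite{L,B}.

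\section{Asymptotic behavior of $W_n$}

\subsection{Notation}

$B$ is the closed unit ball of $\BB$, and $\Theta$ is the unit sphere of its dual.

\noindent
$X$ is a separable bounded centered Gaussian process. We identify it with its restriction to a separability set, so that $T$ is countable in the proofs. We write $\|X\|=\sup_t\|X(t)\|$ and $M=E\|X\|<\infty$.

\noindent
For $\alpha=(\theta,t)\in I=\Theta\times T$, put $\xi_\alpha=\langle\theta,X(t)\rangle$. The closed span of these variables in $L^2$ is $H$. For $g\in H$, the copy of $g$ built from $X_i$ is $g^{(i)}$.

\noindent
$K_t=\{E[gX(t)]:g\in H,\ \|g\|_2\le1\}$ is the concentration ellipsoid of $X(t)$, and $W=\conv\bigcup_tK_t$. The support functions of $W_n$ and $W$ are
$$
h_n(\theta)=\max_{i\le n}\sup_t\langle\theta,X_i(t)\rangle,\qquad
\sigma(\theta)=\sup_t\|\xi_{(\theta,t)}\|_2 .
$$
We set $\sigma_-=\inf_\Theta\sigma$ and $\sigma_+=\sup_\Theta\sigma$. Since $X$ lives a.s.\ in the closed span of $W$, we assume that this span is $\BB\ne\{0\}$. Then $\sigma_+>0$, and in finite dimension $\sigma_->0$.

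\noindent
We have $D_n=\max(D_n^+,D_n^-)$, where
$$
D_n^+=\sup_\Theta\,(h_n-c_n\sigma),\qquad
D_n^-=\sup_\Theta\,(c_n\sigma-h_n)_+=\sup_{x\in W}\dist(c_nx,W_n).
$$
For $J\subset I$ let $w(J)=E\sup_{\alpha\in J}\xi_\alpha$, with $w(\emptyset)=-\infty$. For $\xi\in H$ let
$$
I(\xi,\eps)=\{\alpha=(\theta,t):\ \|\xi_\alpha\|_2>\sigma(\theta)-\eps,\ \ \|\xi_\alpha-\xi\|_2<\eps\}.
$$
The \emph{oscillation constant} is
\begin{equation}\label{omega}
\omega=\lim_{\eps\downarrow0}\ \sup_{\xi\in H}w\big(I(\xi,\eps)\big)\in[0,M].
\end{equation}

\noindent
We put $\ell_n=\ln\ln n/c_n$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. If $N\ge1$ and $\ln N=O(\ln c_n)$, then
\begin{equation}\label{quant}
n\bar\Phi(u)=N\quad\Longrightarrow\quad u=c_n-\frac{\ln(Nc_n)+O(1)}{c_n}.
\end{equation}
The solution for $N=1$ is denoted by $u_n$.

\noindent
$Z_n$ is the maximum of the first $n$ terms of an i.i.d.\ standard normal sequence, and $G$ is a Gumbel variable: $P\{G\le x\}=\exp(-e^{-x})$. It is classical \cite{R,P} that $c_n(Z_n-u_n)\Rightarrow G$ with convergence of absolute moments, and that a.s.
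\begin{equation}\label{normal}
Z_n-c_n\to0,\qquad \limsup_n\,(Z_n-u_n)/\ell_n=1 .
\end{equation}

\subsection{Limit shape and the second term}

\begin{thm}
Let $X$ be a bounded centered Gaussian process with values in a separable Banach space.

1) We have $ED_n\to\omega$ and, with probability 1,
\begin{equation}\label{main}
\sqrt{2\ln n}\ \rho\Big(\frac{W_n}{\sqrt{2\ln n}},\,W\Big)=D_n\longrightarrow\omega .
\end{equation}

2) There is a universal positive sequence $\kappa_n\sim c_n$ such that
\begin{equation}\label{tail}
P\{\kappa_n|D_n-ED_n|>\sigma_+x\}\le6e^{-x},\qquad x\ge0 .
\end{equation}
Moreover, with probability 1,
\begin{equation}\label{lil}
\limsup_n\ |D_n-ED_n|/\ell_n\le\sigma_+ .
\end{equation}

3) With probability 1,
\begin{equation}\label{inner}
D_n^-\le\tfrac32\,\sigma_+\ell_n+O(1/c_n).
\end{equation}
\end{thm}

The examples below show that the factors $\sigma_+$ in (\ref{lil}) and $\frac32$ in (\ref{inner}) cannot be lowered in general.

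\begin{rem}
Let $(g_j)$ be an orthonormal basis of $H$ and $f_j(t)=E[g_jX(t)]$. Then
\begin{equation}\label{dec}
X=\sum_{j\le k}g_jf_j+X^{[k]},
\end{equation}
with $X^{[k]}$ independent of $g_1,\ldots,g_k$, and $w(I(\xi,\eps))\le\eps\sqrt k+E\|X^{[k]}\|$. For a continuous process on a compact metric space $E\|X^{[k]}\|\to0$, so $\omega=0$. Thus (\ref{main}) contains both parts of \cite[Theorem 1]{D}.
\end{rem}

\begin{rem}
The moment theorem of \cite{D} extends to $\BB$ as well. Let $f\ge0$ be a continuous increasing function on bounded closed convex sets, homogeneous of degree $p>0$, such that $f(W_n)$ is measurable. Then $f(W_n/c_n)\le(\sigma_++D_n/c_n)^pf(B)$. By Theorem 1 the right side is uniformly integrable, so $Ef(W_n/c_n)\to f(W)$.
\end{rem}

\subsection{Approximation by the mean}

In finite dimension, let $V_n=EW_n$ be the convex body with support function $Eh_n$.

\begin{thm}
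Let $X$ be as in Theorem 1 and $\dim\BB=d<\infty$. With probability 1, for every $\eps>0$ and all large $n$,
\begin{equation}\label{incl}
W_n\subset V_n+\Big(\frac{d+1}2+\eps\Big)\ell_nW,\qquad
V_n\subset W_n+(1+\eps)\frac{\ln\ln\ln n}{c_n}\,W .
\end{equation}
Furthermore, with probability 1,
\begin{equation}\label{mean}
\sigma_+\le\limsup_n\frac{\rho(W_n,V_n)}{\ell_n}\le\frac{d+1}2\,\sigma_+,
\qquad \limsup_n\frac{D_n^-}{\ell_n}\le\frac{\sigma_+}2 .
\end{equation}
\end{thm}

\subsection{Limit laws}

Put $\beta=\frac12$ in finite dimension and $\beta=\frac32$ otherwise. We shall use the condition
\begin{equation}\label{dom}
\liminf_n\ ED_n/\ell_n>\beta\sigma_+ ,
\end{equation}
which is satisfied whenever $\omega>0$. Let $\mathcal L(a,b)$ be the set of laws of $\psi(G)-E\psi(G)$, where $\psi:\RR\to\RR$ is convex and $a\le\psi'\le b$.

\begin{thm}
1) Let $X$ be as in Theorem 1 and satisfy (\ref{dom}). Then every weak limit point of the tight sequence $c_n(D_n-ED_n)$ belongs to $\mathcal L(\sigma_-,\sigma_+)$. If in addition $W$ is a ball, then
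$$
c_n(D_n-ED_n)\Longrightarrow\sigma_+(G-EG).
$$

2) Conversely, let $0<a\le b<\infty$. Every law in $\mathcal L(a,b)$ is the limit of the full sequence $c_n(D_n-ED_n)$ for some bounded centered Gaussian process in the Euclidean plane with $\sigma_-=a$, $\sigma_+=b$ and $\omega=1$.
\end{thm}

The question in \cite{D} concerns $D_n$ without centering.

\begin{thm}
1) Let $X$ be as in Theorem 1. If $c_nED_n\to\infty$, then $D_n/ED_n\to1$ in probability. If $b_nD_n$ has a nonconstant limit in law for some constants $b_n$, then $ED_n=O(1/c_n)$.

2) There is a continuous real centered Gaussian process on a compact set such that, for every choice of constants $b_n$, the only possible limit in law of $b_nD_n$ is $0$.
\end{thm}

\subsection{Examples}

\noindent{\bf Brownian motion.} Let $X$ be standard Brownian motion in Euclidean $\RR^d$, with $T=[0,1]$. Then $W=B$. L\'evy's inequality gives $P\{\|X\|>u\}\asymp u^{d-2}e^{-u^2/2}$, so
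$$
D_n^+=\max_{i\le n}\|X_i\|-c_n=\tfrac{d-2}2\,\ell_n+O_P(1/c_n).
$$
By the reflection principle, $V_n$ is a ball of radius $c_n-\frac12\ell_n+O(1/c_n)$, and each $h_n(\theta)$ differs from this radius by $O_P(1/c_n)$. With (\ref{mean}) this gives $D_n^-/\ell_n\to\frac12$ in probability. Hence, by (\ref{tail}),
$$
ED_n\sim\tfrac12\max(1,d-2)\,\ell_n ,
$$
and Theorem 3 yields a Gumbel limit for $d\ge4$. By the Borel--Cantelli lemma, $\|X_n\|>c_n+\frac d2\ell_n$ infinitely often. So both upper bounds in (\ref{mean}) are attained.

\medskip
\noindent{\bf Processes of finite rank.} Let $X(t)=\eta t$, $t\in B\subset\RR^d$, with $\eta$ standard normal. Then $\rho(W_n,V_n)$ does not depend on $d$. Comparison with $d=1$ shows that the lower bound in (\ref{mean}) is attained.

Next let $X(t)=\eta_1\cos t+\eta_2\sin t$, $t\in[0,2\pi]$, with independent standard normal coefficients. Here $P\{\|X\|>u\}=e^{-u^2/2}$ and $D_n=|\max_{i\le n}\|X_i\|-c_n|$. Thus $c_nD_n\Rightarrow|G|$ and $ED_n=O(1/c_n)$. Since $\|X_n\|>c_n+\ell_n$ infinitely often, equality holds in (\ref{lil}).

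\medskip
\noindent{\bf An oscillating sequence.} Let $\eta_0,\eta_2,\eta_3,\ldots$ be independent standard normal variables. For $k\ge2$ put
$$
\tau_k=\frac{\eta_k}{\sqrt{2\ln k}},\qquad \chi_k=\Big(1-\frac1{2\ln k}\Big)^{1/2}\eta_0+\tau_k .
$$
The real process $X(k)=\chi_k$ has $W=[-1,1]$. The only accumulation points of $\{\pm\chi_k\}$ in $L^2$ are $\pm\eta_0$, and $\limsup\tau_k=1$ a.s. Hence $\omega=1$, and the rate $o(1/\sqrt{\ln n})$ fails. If we add the variable $X(1)=2\eta_0$, the oscillation remains, but it no longer occurs at maximal variance, and $\omega=0$.

\medskip
\noindent{\bf The same sequence in $\ell^2$.} Let $X(k)=\chi_ke_k$, where $(e_k)_{k\ge2}$ is an orthonormal basis. Then $\sigma_+=1$. We have $Eh_n(e_k)=c_n+o(1)$ uniformly in $k$, while $\sup_kh_n(e_k)\ge c_n+1+o(1)$. So in infinite dimension $h_n-Eh_n$ need not even tend to $0$ uniformly.

This process also attains the factor $\frac32$. Fix $\eps\in(0,1)$, write $c=c_n$, and define $u$ and $K$ by $n\bar\Phi(u)=c^{2-2\eps}$ and $K=\lceil\exp(c^{2-\eps})\rceil$. For $K\le k<2K$ let $p_{ki}=P\{\chi_k^{(i)}>u\mid\eta_0^{(i)}\}$. With probability tending to 1,
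$$
\max_{i\le n}\eta_0^{(i)}\le c,\qquad \frac1K\sum_{k}\sum_{i\le n}p_{ki}\le\frac14\ln K,
$$
the second bound by Markov's inequality. Since $(c-u)\sqrt{\ln K}\to0$, the first bound gives $p_{ki}\le\frac23$ for large $n$, and so $1-p_{ki}\ge e^{-2p_{ki}}$. By Jensen's inequality, $\sum_k\prod_i(1-p_{ki})\ge\sqrt K$. The events $\{\max_i\chi_k^{(i)}\le u\}$ are conditionally independent, so one of them occurs with probability tending to 1. In that case $D_n^-\ge c-u\sim(\frac32-\eps)\ell_n$.

\section{Proofs}

The dual unit ball is compact and metrizable in the weak$^*$ topology. Therefore each supremum below of Gaussian variables indexed by a subset of $I$, with deterministic coefficients and shifts, reduces to a fixed countable subfamily. We use three classical facts \cite{E,L,LT} about a countable centered Gaussian family $(g_j)$ with $s=\sup_j\|g_j\|_2<\infty$.

\smallskip
(A) Let $Y=\sup_j(g_j+b_j)$ be a.s.\ finite, where $b_j\in\RR$, and let $q(u)$ be its quantile of order $\Phi(u)$. The nondecreasing function $q$ is convex by Ehrhard's inequality and $s$-Lipschitz by the isoperimetric inequality. In particular $\Var Y\le s^2$ and $q(0)\le EY$. The sequence of successive maxima of independent copies of $Y$ has the law of $(q(Z_n))_n$. As $q(u)\ge u\|g_j\|_2+b_j$, convexity gives, for both one-sided derivatives,
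\begin{equation}\label{slope}
\frac{\sup_j(u\|g_j\|_2+b_j)-EY}{u}\le q'(u)\le s,\qquad u>0 .
\end{equation}

(B) If $m=E\sup_jg_j<\infty$, then $P\{\sup_j(g_j-u\|g_j\|_2)>m\}\le\bar\Phi(u)$ for $u\ge0$. This is the isoperimetric inequality for the set $\{\sup_jg_j\le m\}$, whose probability is at least $\frac12$.

(C) (Sudakov's inequality.) If $m<\infty$, the family contains an $\eps$-net for the $L^2$ distance with at most $\exp(C_0m^2/\eps^2)$ elements, where $C_0$ is an absolute constant.

\bigskip
\noindent{\bf Proving Theorem 1.} We need an outer estimate, an inner estimate and a concentration inequality.

\begin{lem}
With probability 1, $D_n^+\to\omega$.
\end{lem}

\begin{lem}
With probability 1,
$$
\sup_{\alpha\in I}\Big(c_n\|\xi_\alpha\|_2-\max_{i\le n}\xi^{(i)}_\alpha\Big)\le\tfrac32\,\sigma_+\ell_n+O(1/c_n).
$$
\end{lem}

\begin{lem}
There is a universal positive sequence $\kappa_n\sim c_n$ with the following property. Let $F$ be a measurable function of $n$ bounded paths, invariant under their permutations, such that $|F(x)-F(y)|\le\max_i\|x_i-y_i\|$. Then $F=F(X_1,\ldots,X_n)$ satisfies
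$$
P\{\kappa_n|F-EF|>\sigma_+x\}\le6e^{-x},\qquad x\ge0 .
$$
\end{lem}

That symmetry gains a factor of order $\sqrt{\ln n}$ is known from the theory of influences \cite{KMS,CL}. For (\ref{lil}) we need the precise equivalent $\kappa_n\sim c_n$, uniformly in the dimension, so we give a direct proof.

\medskip
\noindent\textsc{Proof of Theorem 1.}
Lemma 2 implies (\ref{inner}), and together with Lemma 1 it gives (\ref{main}). Lemma 3 applies to $D_n$ and to $D_n^\pm$. This proves (\ref{tail}), and then (\ref{main}) gives $ED_n\to\omega$. In the same way (\ref{inner}) gives $ED_n^-=O(\ell_n)$.

It remains to prove (\ref{lil}). On the block $2^k\le n\le2^{k+1}$ put $c=c_{2^k}$, and define $F_n^\pm$ as $D_n^\pm$ with $c$ in place of $c_n$. Then $|F_n^\pm-D_n^\pm|\le\sigma_+(c_n-c)=O(1/c)$. On the block, $F_n^+$ increases and $F_n^-$ decreases.

The means $EF_n^\pm$ vary by $O(\ln k/c)$ over the block. For $F^-_n$ this follows from $0\le EF_n^-\le ED_{2^k}^-$. The variable $F^+_{2^{k+1}}$ is the maximum of two independent copies of $F^+_{2^k}$, so by Lemma 3 their means differ by $O(1/c)$.

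For each sign we can therefore cut the block into $O(\ln k)$ intervals of integers, on each of which the mean varies by at most $1/c$. Fix $\eps>0$. By Lemma 3, outside an event of probability $O(k^{-1-\eps/2}\ln k)$,
$$
|F_n^\pm-EF_n^\pm|\le(1+\eps)\sigma_+\ln k/c
$$
at all endpoints of these intervals. By monotonicity the same bound, increased by $1/c$, holds on the whole block. Since $\ln k=\ln\ln n+O(1)$, the Borel--Cantelli lemma gives (\ref{lil}) for $D_n^+$ and for $D_n^-$. Finally,
$$
|D_n-\max(ED_n^+,ED_n^-)|\le\max_\pm|D_n^\pm-ED_n^\pm| .
$$
The right side has mean $O(1/c_n)$. Hence $ED_n=\max(ED_n^+,ED_n^-)+O(1/c_n)$, and (\ref{lil}) follows. \qed

\bigskip
\noindent{\bf Proofs of Lemmas 1--3.}

\medskip
\noindent\textsc{Proof of Lemma 1.}
Fix $\delta>0$, and choose $\eps>0$ with $w(I(\xi,\eps))\le\omega+\delta$ for all $\xi$. By (C) the set $\{\xi_\alpha\}$ is relatively compact in $H$. So $I$ is covered by finitely many sets $I(\xi,\eps)$ and the set
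$$
I'=\{\alpha:\ \|\xi_\alpha\|_2\le\sigma(\theta)-\eps\}.
$$
Let $J$ be a nonempty member of this cover. The numbers $2^{k+1}\bar\Phi(c_{2^k}+\delta)\le2\exp(-\delta c_{2^k})$ are summable. By (B) and the Borel--Cantelli lemma, a.s.\ for all large $n$,
$$
\xi_\alpha^{(i)}\le w(J)+(c_n+\delta)\|\xi_\alpha\|_2,\qquad \alpha\in J,\ i\le n .
$$
Thus $\xi_\alpha^{(i)}-c_n\sigma(\theta)$ is at most $\omega+\delta+\delta\sigma_+$ on the sets $I(\xi,\eps)$, and at most $M+\delta\sigma_+-\eps c_n$ on $I'$. Hence $\limsup D_n^+\le\omega$.

For the lower bound choose $\eps_k\to0$ and $\zeta_k\in H$ such that the sets $J_k=I(\zeta_k,\eps_k)$ are nonempty and $w(J_k)\to\omega$. By relative compactness we may assume that $\zeta_k\to\zeta$ in $H$. The variable $U_k=\sup_{J_k}(\xi_\alpha-\zeta_k)$ has mean $w(J_k)$ and, by (A), variance at most $\eps_k^2$. Along a subsequence, $U_k\to\omega$ and $\zeta_k\to\zeta$ a.s. On $J_k$ we have $\sigma(\theta)\le\|\zeta_k\|_2+2\eps_k$. So a.s., for all $c\ge0$,
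$$
\sup_{\alpha\in I}\big(\xi_\alpha-c\sigma(\theta)\big)\ge
\lim_k\big(U_k+\zeta_k-c\|\zeta_k\|_2-2c\eps_k\big)=\omega+\zeta-c\|\zeta\|_2 .
$$
It follows that $D_n^+\ge\omega+\max_{i\le n}\zeta^{(i)}-c_n\|\zeta\|_2$. By (\ref{normal}) this tends to $\omega$ a.s. \qed

\medskip
\noindent\textsc{Proof of Lemma 2.}
The idea is to average many paths that are large in the same direction. This keeps their height and removes their oscillation.

Write $c=c_n$, take $s\in[\sigma_+c^{-2},\sigma_+]$, and let
$$
\Gamma=\{\xi_\alpha/\|\xi_\alpha\|_2:\ \|\xi_\alpha\|_2\ge s\}.
$$
The expected supremum of $\Gamma$ is at most $M/s$. By (C), $\Gamma$ contains a $(1/c)$-net with at most $\exp(C_0M^2c^2/s^2)$ elements. Put
$$
N=\lceil AM^2c^2/s^2\rceil,\qquad A=\max(8C_0,32),
$$
and define $u$ by $n\bar\Phi(u)=2N$. Since $M\ge\sigma_+/2$, we have $N\ge8c^2$.

Fix a point $g$ of the net. For $\gamma\in\Gamma$ with $\|\gamma-g\|_2\le1/c$, write $\gamma=a_\gamma g+\gamma_\perp$ with $\gamma_\perp$ orthogonal to $g$. Then $a_\gamma\ge1-1/(2c^2)$ and $\|\gamma_\perp\|_2\le1/c$. The family $(\gamma_\perp)$ is independent of $g$, and $E\sup_\gamma(-\gamma_\perp)\le M/s$ by Jensen's inequality.

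By Chernoff's bound, outside an event of probability $e^{-N/4}$ there are at least $N$ indices $i\le n$ with $g^{(i)}>u$. Take the first $N$ of them. Given $(g^{(i)})_i$, the averages of $\gamma_\perp^{(i)}$ over these indices have the joint law of $(\gamma_\perp/\sqrt N)_\gamma$. Apply (B) at the level $\sqrt N$. Outside an event of probability $e^{-N/2}$, all these averages are at least
$$
-\frac{M}{s\sqrt N}-\frac1c\ \ge\ -\frac2c .
$$
A maximum is at least an average, and $0<u\le c$ for large $n$. So $\max_i\gamma^{(i)}\ge u-3/c$ for all these $\gamma$.

The union over the net of the exceptional events has probability at most $2e^{-N/8}\le2n^{-2}$. Outside it, (\ref{quant}) gives
$$
c\|\xi_\alpha\|_2-\max_{i\le n}\xi_\alpha^{(i)}\le
\|\xi_\alpha\|_2\,\frac{3\ln c+2\ln(\sigma_+/s)+O(1)}c\qquad\text{if }\|\xi_\alpha\|_2\ge s .
$$
We use this with $s=\sigma_+/3$ when $\|\xi_\alpha\|_2\ge\sigma_+/3$, and with $s=\sigma_+c^{-2}$ when $\sigma_+c^{-2}\le\|\xi_\alpha\|_2<\sigma_+/3$. In both cases the right side is at most $(3\sigma_+\ln c+O(1))/c=\frac32\sigma_+\ell_n+O(1/c)$.

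For the remaining $\alpha$, the left side is at most $\sigma_+/c+\|n^{-1}\sum_{i\le n}X_i\|$. The last norm has the law of $\|X\|/\sqrt n$, so the probabilities that it exceeds $1/c$ are summable in $n$. The Borel--Cantelli lemma ends the proof. \qed

\medskip
\noindent\textsc{Proof of Lemma 3.}
\emph{Step 1.} We claim that there are universal numbers $\lambda_j\sim1/c_j$ such that, for the standard Gaussian measure on any $\RR^k$ and any Lipschitz $g:\RR^k\to[0,1]$,
\begin{equation}\label{step}
\Var g\le1/j\quad\Longrightarrow\quad\Var g\le\lambda_jE|\nabla g| .
\end{equation}
Let $\mathcal I=\Phi'\circ\Phi^{-1}$. The coarea formula and the isoperimetric inequality give
$$
E|\nabla g|\ge\int_0^1\mathcal I(P\{g>t\})\,dt .
$$
Since $\mathcal I(p)\ge\sqrt{2/\pi}\min(p,1-p)$, we get $E|g-Eg|\le2E|g-\operatorname{med}g|\le3E|\nabla g|$. So $\lambda_j=3$ is always admissible.

For large $j$ put $\delta=1/\ln j$ and define $v_j\sim c_j$ by $\bar\Phi(v_j)=1/(j\delta^2)$. We have $\mathcal I(1-p)=\mathcal I(p)\ge v_jp$ for $p\le\bar\Phi(v_j)$. By Chebyshev's inequality this applies to $p=P\{g>t\}$ for $t>Eg+\delta$, and to $p=P\{g\le t\}$ for $t<Eg-\delta$. Integration gives $E(|g-Eg|-\delta)_+\le E|\nabla g|/v_j$. As $y^2\le(y-\delta)_++\delta y$ on $[0,1]$, (\ref{step}) holds with $\lambda_j=1/v_j+3\delta$.

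\emph{Step 2.} Let $f:(\RR^k)^n\to[0,1]$ be Lipschitz and invariant under permutations of its $n$ arguments, which are independent standard Gaussian vectors $z_1,\ldots,z_n$. Fix $z_1,\ldots,z_{l-1}$ and put $g(z_l)=E[f\mid z_1,\ldots,z_l]$. By symmetry, the variables $g(z_i)-Eg$, $l\le i\le n$, are the projections of $f$ on the spaces of centered functions of $z_i$. These spaces are orthogonal, so Bessel's inequality gives $\Var g\le1/(n-l+1)$.

Apply (\ref{step}), integrate over the fixed variables, and sum the variances of the martingale differences. Since $E|\nabla_lf|$ does not depend on $l$,
\begin{equation}\label{poinc}
\Var f\le\sum_{l=1}^n\lambda_{n-l+1}E|\nabla_lf|=\frac1{\kappa_n}E\sum_{l=1}^n|\nabla_lf|,
\qquad \kappa_n=\frac n{\lambda_1+\dots+\lambda_n}\sim c_n .
\end{equation}

\emph{Step 3.} We pass to tails in the usual way (compare \cite{BH}). Let $F$ be permutation invariant on $(\RR^k)^n$ and 1-Lipschitz for the norm $\max_i|z_i|$. Then $\sum_l|\nabla_lF|\le1$ a.e. Put $p(y)=P\{F\le y\}$. Apply (\ref{poinc}) to $f=\min(1,(F-y)_+/\eps)$ and let $\eps\downarrow0$. This gives $p'\ge\kappa_np(1-p)$ a.e.

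So the nondecreasing function $\ln(p/(1-p))$ has derivative at least $\kappa_n$ a.e.\ where it is finite. For a median $m$ we obtain $P\{F>m+x/\kappa_n\}\le e^{-x}$, and the same argument applies to $-F$. Hence $|EF-m|\le1/\kappa_n$ and $P\{\kappa_n|F-EF|>x\}\le2e^{1-x}\le6e^{-x}$.

\emph{Step 4.} Let $F$ be as in the lemma. In (\ref{dec}) we have $\|\sum_jz_jf_j\|\le\sigma_+|z|$. So the conditional expectation of $F$ given $(g_j^{(i)})_{j\le k,\,i\le n}$ is a permutation invariant function on $(\RR^k)^n$, which is $\sigma_+$-Lipschitz for the norm of Step 3. It has mean $EF$ and converges a.s.\ to $F$ as $k$ increases to $\dim H$. Step 3 and Fatou's lemma give the result. \qed

\bigskip
\noindent{\bf Proving Theorem 2.}
Let $q_\theta$ be the function given by (A) for $h_1(\theta)$. It is $\sigma(\theta)$-Lipschitz, and $q_\theta(u)\ge u\|\xi_{(\theta,t)}\|_2$ for all $t$. So, with $c=c_n$ and an absolute constant $C$,
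\begin{equation}\label{Eh}
\begin{gathered}
|Eh_n(\theta)-q_\theta(u_n)|\le C\sigma(\theta)/c,\qquad Eh_n(\theta)\ge\sigma(\theta)EZ_n,\\
0\le Eh_{2n}(\theta)-Eh_n(\theta)\le C\sigma(\theta)/c .
\end{gathered}
\end{equation}
By the last relation and monotonicity, it suffices to prove (\ref{incl}) along $n=2^k$. Theorem 1 gives $\rho(V_n,cW)\le ED_n=O(1)$. It also shows that $h_n$ (a.s.) and $Eh_n$ are $O(c)$-Lipschitz.

\emph{First inclusion.} By Dudley's theorem \cite{Du}, a convex body in a fixed ball of $\RR^d$ is contained in a polytope with $O(\delta^{-(d-1)/2})$ facets, at Hausdorff distance at most $\delta$ from it. Apply this to $V_n/c$ with $\delta=c^{-2}$. As $\sigma_->0$, we get a polytope $Q_n$ with $O((\ln n)^{(d-1)/2})$ facets such that
$$
V_n\subset Q_n\subset V_n+O(1/c)W .
$$
Let $x=(\frac{d+1}2+\frac\eps2)\ln\ln n$. For each $\theta$,
$$
P\{h_n(\theta)>q_\theta(u_n)+\sigma(\theta)x/u_n\}\le n\bar\Phi(u_n+x/u_n)\le e^{-x}.
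$$
The sum over the facet normals of $Q_n$ is $O(k^{-1-\eps/2})$. By (\ref{Eh}), a.s.\ for large $k$ all these normals satisfy
$$
h_n(\theta)\le(1+\mu_n)Eh_n(\theta),\qquad \mu_n=\frac{x+C}{u_nEZ_n}\sim\frac x{c^2}.
$$
Hence $W_n\subset Q_n+\mu_nQ_n$. Since $Q_n\subset(1+o(1))cW$, the first inclusion follows.

\emph{Second inclusion.} Take a $c^{-2}$-net of $\Theta$ with $O((\ln n)^d)$ points, and define $u$ by $n\bar\Phi(u)=(d+2)\ln\ln n$. Then
$$
P\{h_n(\theta)<q_\theta(u)\}\le\Phi(u)^n\le(\ln n)^{-d-2}.
$$
So a.s., for large $k$, we have $h_n(\theta)\ge q_\theta(u)$ on the net. By (\ref{quant}) and (\ref{Eh}) this gives
$$
h_n(\theta)\ge Eh_n(\theta)-\sigma(\theta)\,\frac{\ln\ln\ln n+O(1)}c .
$$
Passing from the net to $\Theta$ costs $O(1/c)$, which is absorbed because $\sigma_->0$. This proves (\ref{incl}).

Both upper bounds in (\ref{mean}) follow from (\ref{incl}), since $V_n\supset(EZ_n)W$ and $EZ_n=c-\frac12\ell_n+O(1/c)$. For the lower bound choose $\theta$ with $\sigma(\theta)=\sigma_+$. By (\ref{slope}), $q_\theta'(u)\to\sigma_+$ as $u\to\infty$. Now (A), (\ref{normal}) and (\ref{Eh}) give $\limsup_n(h_n(\theta)-Eh_n(\theta))/\ell_n=\sigma_+$ a.s. \qed

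\bigskip
\noindent{\bf Proving Theorem 3.}

\medskip
\noindent\textsc{First part.}
By (\ref{dom}), (\ref{tail}) and the bounds on $D_n^-$ in (\ref{inner}) and (\ref{mean}), we have $P\{D_n=D_n^+\}\to1$. Let $q_n$ be the function given by (A) for $Y=\sup_\alpha(\xi_\alpha-c_n\sigma(\theta))$. Then $D_n^+$ has the law of $q_n(Z_n)$. Moreover, for $u>0$,
$$
EY\le M-c_n\sigma_-,\qquad
\sup_\alpha\big(u\|\xi_\alpha\|_2-c_n\sigma(\theta)\big)\ge-\sigma_+|u-c_n| .
$$
So (\ref{slope}) gives $\sigma_--o(1)\le q_n'\le\sigma_+$ uniformly on $[c_n-1,c_n+1]$. The functions
$$
\psi_n(x)=c_n\big(q_n(u_n+x/c_n)-q_n(u_n)\big)
$$
are convex, $\sigma_+$-Lipschitz and vanish at $0$. Every subsequence therefore has a further subsequence converging locally uniformly to a convex $\psi$ with $\sigma_-\le\psi'\le\sigma_+$. Along it, $c_n(D_n-q_n(u_n))\Rightarrow\psi(G)$.

By (\ref{tail}) the variables $c_n(D_n-ED_n)$ are uniformly integrable. Hence, along this subsequence, the constants $c_n(ED_n-q_n(u_n))$ are bounded and converge to $E\psi(G)$. This proves the first assertion. If $W$ is a ball, then $\sigma_-=\sigma_+$ and $\psi(x)=\sigma_+x$.

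\medskip
\noindent\textsc{Second part.}
We imitate deterministic shifts by the variables $\tau_k$ of Section 2.5. This device comes from an example of Marcus and Shepp \cite{MS} and was used by Vitale \cite{V}.

We may assume $\psi(0)=0$. Then the Legendre transform $\psi^*$ is nonnegative, and $\psi(x)=\max_{a\le s\le b}(sx-\psi^*(s))$. Let $s(\theta)$ be the support function of a centered ellipse with semiaxes $a,b$. On the unit circle it is even and $b$-Lipschitz, and it takes every value in $[a,b]$. The radii of curvature of the ellipse are at least $a^2/b$. Fix an integer $v_0\ge9$ with $v_0^{-3/2}\le a^2/b$. For integers $v\ge v_0$, the function $s-v^{-3/2}$ is then the support function of a symmetric convex set $C_v$.

Let $\eta$ be a standard normal vector in $\RR^2$, independent of $(\tau_k)$. The process $X$ consists of the vectors
$$
\langle e,\eta\rangle\,y+m(v,\theta)\,\tau_k\,\theta,\qquad
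m(v,\theta)=1+3v^{-1/2}-\frac{\psi^*(s(\theta))}v ,
$$
where $v\ge v_0$, $y\in C_v$, $|e|=|\theta|=1$, $\psi^*(s(\theta))\le v/2$ and $\sqrt{2\ln k}\ge v^3$. Admissible $\theta$ exist because $\min\psi^*=0$. A countable dense set of coefficients gives the same hulls.

We have $\frac12\le m\le2$, so $X$ is bounded. Its standard deviations in a direction $\theta'$ are at most $s(\theta')-v^{-3/2}+2v^{-3}\le s(\theta')$. Letting $v\to\infty$, we find $\sigma(\theta')=s(\theta')$.

Put $U=\sup_k(|\eta_k|-\sqrt{2\ln k})_+$. Over the admissible $k$ we have a.s.
$$
1\le\sup_k\tau_k\le\sup_k|\tau_k|\le1+Uv^{-3}.
$$
Also $P\{U>z\}\le e^{-z^2/2}\sum_kk^{-1}e^{-\sqrt{2\ln k}}$ for $z\ge1$, and the series converges. Thus, with $c=c_n$, the event $\max_{i\le n}U^{(i)}\le2c$ has probability tending to 1. Write
$$
R=\max_{i\le n}|\eta^{(i)}|=c+x/c .
$$
The random variable $x$ converges in law to $G$. We fix $A$ and work on the event where $|x|\le A$ and $\max_iU^{(i)}\le2c$. We claim that, uniformly on this event,
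\begin{equation}\label{exp}
D_n^+=1+2c^{-1/2}+\frac{\psi(x)+o(1)}c .
\end{equation}

For the lower bound take the path that attains $R$, and $v=\lfloor c\rfloor$. Choose $\theta$ so that $s(\theta)$ is a subgradient of $\psi$ at $vx/c$. It is admissible for large $n$, because $\psi^*(s(\theta))\le2bA$. In the direction $\theta$ we get
$$
D_n^+\ge\frac xc\,s(\theta)-Rv^{-3/2}+m(v,\theta)=1+\frac{\psi(vx/c)}v+3v^{-1/2}-Rv^{-3/2},
$$
and the right side has the form (\ref{exp}).

For the upper bound, note that
$$
D_n^+\le\sup_{v,\theta,\theta'}\Big(\frac xc\,s(\theta')-Rv^{-3/2}+m(v,\theta)|\langle\theta,\theta'\rangle|+4cv^{-3}\Big).
$$
Since $s$ is even, we may assume $\langle\theta,\theta'\rangle\ge0$. We have $\langle\theta,\theta'\rangle=1-\frac12|\theta-\theta'|^2$ and $m\ge\frac12$. So replacing $\theta'$ by $\theta$ lowers the expression by at most $\sup_z(bAz/c-z^2/4)=b^2A^2/c^2$. Therefore
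$$
D_n^+\le1+\sup_{v\ge v_0}\Big(\frac{\psi(vx/c)}v+3v^{-1/2}-Rv^{-3/2}+4cv^{-3}\Big)+O(c^{-2}).
$$
The first term in the supremum is at most $bA/c$ in absolute value. For $9\le v\le c/10$ the other three terms have a negative sum once $R\ge c/2$. For $v=zc>c/10$ the expression in the supremum equals
$$
c^{-1/2}\big(3z^{-1/2}-z^{-3/2}\big)+\frac{\psi(zx)}{zc}+O(c^{-2}).
$$
The function $3z^{-1/2}-z^{-3/2}$ increases strictly up to its maximum $2$ at $z=1$, and then decreases strictly. So only $z=1+o(1)$ matters, and (\ref{exp}) follows.

Since $A$ is arbitrary, $c_n(D_n^+-1-2c_n^{-1/2})\Rightarrow\psi(G)$. By Lemma 1, $\omega=1$. As in the first part, we may now replace $D_n^+$ by $D_n$ and center at the mean. \qed

\bigskip
\noindent{\bf Proving Theorem 4.}
By (\ref{tail}), $D_n/ED_n\to1$ in probability along every subsequence on which $c_nED_n\to\infty$. If such a subsequence exists, any limit in law of $b_nD_n$ is constant. This proves the first part.

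For the second, let $\eta$ be a standard normal vector in $\RR^3$. For a nonempty compact subset $A$ of the unit sphere, put
$$
\Lambda_n(A)=nP\Big\{\max_{t\in A}|\langle t,\eta\rangle|>c_n\Big\}.
$$
If $A$ is finite, then $\Lambda_n(A)\to0$. If $A$ is a cap of positive radius, then $\Lambda_n(A)\to\infty$, because $nP\{|\eta|>c_n\}\asymp c_n$. For fixed $n$, $\Lambda_n$ is continuous in the Hausdorff distance, since the maximum has no atoms.

Start from $A_1=\{e\}$, where $e$ is a unit vector. Given a finite set $A_j\ni e$, choose in turn:
\begin{itemize}
\item $n_j$, larger than all sample sizes chosen before, with $\Lambda_{n_j}(A_j)<1/j$;
\item a cap $C_j$ centered at $e$, of radius at most $1/j$ and contained in the previous caps, with $\Lambda_{n_j}(A_j\cup C_j)<1/j$;
\item $n_j'>n_j$ with $\Lambda_{n_j'}(C_j)>2$;
\item a finite set $A_{j+1}$ with $A_j\subset A_{j+1}\subset A_j\cup C_j$ and $\Lambda_{n_j'}(A_{j+1})>2$.
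\end{itemize}
The set $A=\bigcup_jA_j$ is compact and lies in every $A_j\cup C_j$. So $\Lambda_n=\Lambda_n(A)$ satisfies $\Lambda_{n_j}<1/j$ and $\Lambda_{n_j'}>2$. Let $m_j$ be the first integer after $n_j$ with $\Lambda_{m_j}\ge1$. As $\Lambda_{n+1}\le(1+1/n)\Lambda_n$, we have $\Lambda_{m_j}\to1$.

Take $X(t)=\langle t,\eta\rangle$ on $T=A\cup(-A)$. Then $W=[-1,1]$, the interval $W_n$ is symmetric, and $D_n=|D_n^+|$. By (A) and (\ref{slope}), there are constants $a_n$ with $c_nD_n^+-a_n\Rightarrow G$. Since $P\{D_n^+\le0\}=(1-\Lambda_n/n)^n$, we get $a_{n_j}\to-\infty$ and $a_{m_j}\to0$. Thus $c_nD_n/|a_n|\to1$ in probability along $(n_j)$, while $c_nD_n\Rightarrow|G|$ along $(m_j)$. A limit in law of $b_nD_n$ must be both a constant and a multiple of $|G|$, so it is $0$. \qed

\section{Concluding remarks}

\hspace{\parindent}1. Lemma 3 applies to every measurable functional of $W_n$ that is Lipschitz for $\rho$. For instance, the diameter of $W_n$ has variance at most $C\sigma_+^2/\ln n$, where $C$ depends neither on the process nor on the space.

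\medskip
2. When (\ref{dom}) fails, the sequence $c_n(D_n-ED_n)$ is still tight, but the inner distance $D_n^-$ may contribute to its limit points. We have not classified them in this case. The limit $|G|-E|G|$ of the trigonometric example is bounded below, which shows that laws outside $\mathcal L(\sigma_-,\sigma_+)$ do appear.

\medskip
3. Davydov \cite{D} also asked about limits in law of the support functions as processes on $\Theta$. By (A) and (\ref{slope}), $c_n(h_n(\theta)-Eh_n(\theta))\Rightarrow\sigma(\theta)(G-EG)$ for each fixed $\theta$. The joint behavior in several directions is not treated here.

\end{document}
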